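# Random Features with Unbiased Moment Matching for All Log-Concave Spectral Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening $m>d$ Gaussian frequencies matches about $d^2/2$ moments, and the resulting random features asymptotically attain the variance of the optimal control variate estimator. However, whitening is biased, and for other kernels it can increase the variance. We show that its benefit is available, without bias, for every shift-invariant kernel with a log-concave spectral density and for every fixed moment order $p$. First, we couple $m$ frequencies, each having exactly the spectral law, so that their plain average attains the optimal control variate variance up to a fraction $O((d^{p-1}/m)^{1/17})$ of the Monte Carlo variance. One coupling serves all square-integrable integrands, and for $p=2$ the linear dependence on $d$ is optimal. Second, with positive weights and a polylogarithmic factor more features, we obtain an estimator that is exactly unbiased, matches all moments exactly, and has at most $1+\rho$ times the optimal control variate variance. Both results need far fewer features than there are control variates.

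## 1 Introduction

Kernel methods fit nonlinear models with linear algorithms, at a cost that grows quickly with the number of data points. Random features (Rahimi and Recht 2007) reduce this cost by writing a shift-invariant kernel as an integral over frequencies and sampling $m$ of them. The variance of the sampler then determines how many features are needed.

Shen, Yang, and Wang (2017) reduce this variance for the Gaussian kernel by centering and whitening the frequencies. They show that the result is asymptotically equivalent to the best control variate estimator based on two moments. Unlike that estimator, it is still an inner product of features. Their method is also remarkably economical. Fitting the controls by regression takes order $d^2$ samples, whereas whitening is defined as soon as $m>d$.

This economy appears to rest on the affine symmetry of the Gaussian family. Indeed, Liu (2025) proves that, among differentiable densities, only the Gaussian is guaranteed to benefit from whitening. We therefore ask: *is it the benefit that is special to the Gaussian kernel, or only the algorithm? And must it be paid for with bias?*

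We answer both questions for log-concave spectral densities. This class covers the Gaussian, sinc and product Cauchy kernels, and the band-limited kernel of any convex body. No symmetry, product structure or smoothness is assumed. We prove that order $d^{p-1}$ unbiased features do the work of order $d^p$ control variates. With a polylogarithmic factor more, exact matching and exact unbiasedness hold together. The idea is to apply moment matching to Gaussian proxies for the errors of whole batches of frequencies.

## 2 Background and Related Work

This section fixes the benchmark and then reviews the closest results.

### Monte Carlo Method

By Bochner's theorem, a normalized continuous shift-invariant kernel on $\mathbb R^d$ has the form
$$k(x,y)=\mu(f_{xy}),\qquad f_{xy}(w)=e^{-i(x-y)\cdot w},$$
where $\mu$ is a probability measure and $\mu(f)=\int f\,d\mu$. A *rule* is a random probability measure $\nu=\sum_j\alpha_j\delta_{w_j}$ with finitely many nodes $w_j$. It defines the features $\sqrt{\alpha_j}\,e^{-ix\cdot w_j}$, whose inner product is $\nu(f_{xy})$.

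Fix $p\ge2$. Let $\mathcal P_p$ be the space of polynomials of degree at most $p$, and put
$$N=\dim\mathcal P_p\asymp d^p,\qquad D=\dim\mathcal P_{p-1}\asymp d^{p-1}.$$
Independent sampling has variance $\operatorname{Var}_\mu(f)/m$. The control variate estimator with optimal coefficients, assumed known, has variance $V_p(f)/m$, where
$$V_p(f)=\min_{P\in\mathcal P_p}\mu(|f-P|^2).\tag{1}$$
For complex $f$ we add the values for the real and imaginary parts.

### Related Work

Orthogonal random features (Yu et al. 2016) and spherical-radial features (Munkhoeva et al. 2018) exploit rotation invariance. Liu (2025) treats other laws in fixed dimension by whitening a Gaussian preimage, which matches the moments of that preimage. For general $\mu$, regression control variates (Portier and Segers 2019) and calibrated random features (Eguchi 2026) reweight an independent sample. This requires at least as many samples as controls.

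Positive matched rules with $N$ nodes always exist (Tchakaloff 1957), and they can be drawn without bias (Winkler 1988). Smaller deterministic rules are known for symmetric measures such as the cube and the Gaussian (Kuperberg 2006; Dillon 2025). Exactness alone gives no variance guarantee outside $\mathcal P_p$.

Our Gaussian proxy is the martingale embedding of Eldan, Mikulincer, and Zhai (2020), applied to polynomials. Mikulincer (2022) proves central limit theorems for such statistics by Stein's method. We also use the recent solution of the Kannan–Lovász–Simonovits conjecture, proved concurrently by Song and Zhang.

**Theorem 0** (Bizeul, Klartag, and Lehec 2026; Balasubramanian and Kasiviswanathan 2026). *There is an absolute constant $\kappa$ such that $\operatorname{Var}_\pi f\le\kappa\|\operatorname{Cov}\pi\|\,\pi(|\nabla f|^2)$ for every log-concave probability measure $\pi$ and every locally Lipschitz $f$.*

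## 3 Methodology

We describe the sampler, state its guarantees, and discuss their scope. Throughout, $\mu$ has a log-concave density, and $C,c>0$ depend only on $p$.

### Moment Matching

A *batch* of size $n$ is the empirical measure $\beta$ of $n$ independent draws from $\mu$. Different batches may depend on each other. The sampler has three steps.

First, we split $\mathcal P_p=\mathcal R\oplus\mathcal E$ orthogonally in $L^2(\mu)$. Polynomials in the regular part $\mathcal R$ have gradients controlled by their variance. The exceptional part $\mathcal E$ accounts for polynomials such as $|w|^2$ on a ball, which are steep but nearly constant. Lemma 1 shows that $\dim\mathcal E\le CD$. Let $h$ and $g$ be the vectors formed by orthonormal bases of $\mathcal R$ and $\mathcal E$.

Second, we couple the regular error $X=\sqrt n\,\beta(h)$ of a batch with a standard Gaussian vector $G$, its *proxy*. The two are close in every direction once $n\gg D$ (Lemma 2). For $q$ batches we use the centered proxies
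$$G_a=\sqrt{\tfrac q{q-1}}\Big(G_a'-\tfrac1q\textstyle\sum_{b=1}^q G_b'\Big),\tag{2}$$
where the $G'_a$ are independent standard Gaussians. Each $G_a$ is standard, so a batch drawn conditionally on it has the correct law. Since $\sum_aG_a=0$, the regular errors nearly cancel.

Third, we cancel the exceptional error of each batch with a few extra nodes. These are drawn from a tilted density whose average is $\mu$.

**Algorithm 1** Random Features with Unbiased Moment Matching

1. **Inputs:** $\mu$, $p$, $m$; integers $q,n,n_1$ as in Appendix D.
2. Draw $G_1,\dots,G_q$ by (2).
3. Independently for each $a$, draw a batch of size $n$ given that its proxy is $G_a$.
4. For each batch, draw $n_1$ nodes from the tilted density (5).
5. Draw the remaining nodes independently from $\mu$.
6. **Output:** $m^{-1/2}(e^{-ix\cdot w_1},\dots,e^{-ix\cdot w_m})$.

### Theoretical Analysis

We now compare rules with the benchmark (1). All proofs are in the Appendix.

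**Definition 1.** *A rule is* unbiased *if $\mathbb E\nu=\mu$. It is* matched *if, almost surely, $\nu(P)=\mu(P)$ for all $P\in\mathcal P_p$.*

**Theorem 1.** *For every $m$ there is a coupling of $w_1,\dots,w_m$, each with law $\mu$, such that for all $f\in L^2(\mu)$,*
$$\Big|\,m\operatorname{Var}\Big(\frac1m\sum_jf(w_j)\Big)-V_p(f)\Big|\le C\Big(\frac Dm\Big)^{1/17}\operatorname{Var}_\mu f.$$

The error here is additive, which matters when $f$ is nearly a polynomial. Cancelling the residual with further batches of decreasing weight removes it entirely.

**Theorem 2.** *Let $0<\rho<1$ and $m\ge3$ satisfy $m\ge C\rho^{-9}D(\log m)^{10p+6}$. There is an unbiased, matched rule such that*
$$\operatorname{Var}\nu(f)\le(1+\rho)\frac{V_p(f)}m\qquad\text{for all }f\in L^2(\mu).$$
*It has at most $m$ nodes with probability at least $1-m^{-9}$, and never more than $m^4$.*

Taking $f=f_{xy}$ gives the guarantee for kernel approximation.

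**Corollary 1.** *For every data set, the features of Theorem 2 give an unbiased positive semidefinite estimate $\hat{\mathbf K}$ of the Gram matrix, and*
$$\mathbb E\|\hat{\mathbf K}-\mathbf K\|_F^2\le\frac{1+\rho}m\sum_{j,l}V_p(f_{x_jx_l}).$$

The next result shows what cannot be improved.

**Theorem 3.**

*(a) Suppose $m$ equally weighted nodes with law $\mu$ satisfy $m\operatorname{Var}\nu(P)\le\rho\operatorname{Var}_\mu P$ for all $P\in\mathcal P_2$. Then $m\ge(1-\rho)d-4\kappa\rho$.*

*(b) For some log-concave $\mu$, every matched rule has at least $D/p$ nodes.*

*(c) Without log-concavity, the conclusions of Theorem 1 (with error factor $1/2$) and Theorem 2 can require $m\ge\frac12\binom dp$.*

### Discussions

For two moments, the setting of Shen, Yang, and Wang, the threshold in Theorem 1 has the optimal order for every kernel in the class. For each $p$, the threshold in Theorem 2 is optimal over the class up to logarithms. The benchmark may tune its coefficients separately for each entry of the Gram matrix, while our rules see no data.

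The theorems establish the existence of sampling laws. We do not give an efficient implementation of the conditional draws, and we have not optimized constants or exponents.

## 4 Numerical Comparison

We illustrate the gap between whitening and the benchmark with closed-form values. Take the sinc kernel, with $\mu$ uniform on $[-\sqrt3,\sqrt3]^d$. Let $x-y$ lie along the first axis with length $a/\sqrt3$, where $a$ is a positive multiple of $\pi$.

Cholesky whitening standardizes the first coordinate $u$ of the frequency. By the delta method, its influence function is $e^{-iau/\sqrt3}-\frac12(u^2-1)\cos a$, whose variance is $6/5-6/a^2$. Projecting onto $u$ and $u^2-1$ instead gives $V_2=1-3/a^2-45/a^4$.

Table 1: Asymptotic variance times $m$ for the sinc kernel.

| $a$ | Monte Carlo | Whitening | Theorem 1 ($p=2$) |
|---|---|---|---|
| $\pi$ | 1 | 0.592 | **0.234** |
| $2\pi$ | 1 | 1.048 | **0.895** |
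| $3\pi$ | 1 | 1.132 | **0.961** |

Whitening obtains about half of the available gain in the first row and is harmful in the others. The last column is attained whenever $m/d\to\infty$.

## 5 Conclusions and Discussions

The equivalence between moment matching and optimal control variates extends to all log-concave spectral densities. It requires no bias, and it sets in well before the number of features reaches the number of controls. Open problems include removing the logarithms from Theorem 2, sampling efficiently, and treating heavy-tailed spectra such as those of Matérn kernels.

## Appendix: Proofs

### A. Conventions and Tools

By affine invariance we assume that $\mu$ has mean zero and identity covariance. It suffices to treat real $f$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_s$ for $L^s$ norms. The probability space is enlarged as needed. We use the following results.

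**(T1)** (Carbery and Wright 2001.) Under a log-concave law, a vector-valued polynomial $Q$ of degree at most $2p$ satisfies $\|Q\|_s\le(Cs)^{2p}\|Q\|_1$ for $s\ge1$.

**(T2)** (Stochastic localization: Eldan 2013; Klartag and Lehec 2022, including their Lemma 5.2.) Let $w\sim\mu$, and let $\theta_t$ be $tw$ plus an independent Brownian motion. Let $\mu_t$ be the law of $w$ given $\theta_t$, with covariance $A_t$. Then $\mu_t$ is log-concave and $\|A_t\|\le1/t$. There is a Brownian motion $W$ such that, for every polynomial $P$,
$$d\mu_t(P)=\operatorname{Cov}_{\mu_t}(P,w)\cdot dW_t,\qquad \mu_t(P)\to P(w)\text{ in }L^2.$$
Moreover, $\mathbb P(\|A_t\|\ge2)\le e^{-c/t}$ for $t\le c/\log^2(2d)$.

**(T3)** Write $Y\lhd\sigma$ *with slack* $\eta$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(\sigma G)+\eta$ for all convex 1-Lipschitz $\varphi$, where $G$ is standard Gaussian. In that case, for each $\eta'>\eta$ there are possibly dependent standard Gaussians $G_1,G_2,G_3$ with
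$$\mathbb E|Y+\sigma(G_1+G_2+G_3)|\le\eta'.$$
Indeed, barycentric transport duality (Gozlan et al. 2017) gives a coupling with $\mathbb E|Y-\sigma\mathbb E[G\mid Y]|\le\eta'$. Any vector dominated by $G$ in convex order, such as $\mathbb E[G\mid Y]$, is a sum of three standard Gaussians (Hua, Song, and Tudose 2026, Theorem 1.1).

By convexity, both $\sigma$ and $\eta$ add when random vectors are added, whatever their dependence.

**(T4)** (Lovász and Vempala 2007, Theorem 5.14.) The density $\pi$ of $\mu$ satisfies $\pi(z)\ge e^{-Cd}\sup\pi$ for $|z|\le1/9$.

**(T5)** (Winkler 1988.) A probability measure with finite $p$th moments is a mixture of probability measures that have at most $N$ atoms and agree with it on $\mathcal P_p$.

### B. Few Polynomials Are Exceptional

**Lemma 1.** *There is an orthogonal splitting $\mathcal P_p=\mathcal R\oplus\mathcal E$ with $1\in\mathcal E$ and $\dim\mathcal E\le CD$, such that $\mu(|\nabla P|^2)\le C\mu(P^2)$ for all $P\in\mathcal R$.*

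*Proof.* We begin with standard Appell polynomial and cumulant estimates, of the kind used around Theorem 0. Let $\Lambda(z)=\log\mu(e^{z\cdot w})$ and $\Lambda_j=\nabla^j\Lambda(0)$. Define $Q_T$, linear in the symmetric tensor $T$, by
$$e^{z\cdot w-\Lambda(z)}=\sum_j Q_{z^{\otimes j}}(w)/j!.$$
For $T$ of order $j\ge1$, the polynomial $Q_T$ has mean zero and leading part $\langle T,w^{\otimes j}\rangle$. Also $\partial_iQ_T=jQ_{T_i}$, where $T_i$ is the $i$th slice of $T$. Theorem 0 and induction give, for $j\le2p$,
$$\mu(Q_T^2)\le\kappa\,\mu(|\nabla Q_T|^2)\le C|T|^2.$$
Since $\mu(w_ie^{z\cdot w-\Lambda(z)})=\partial_i\Lambda(z)$, we have $\mu(w_iQ_T)=\langle(\Lambda_{j+1})_i,T\rangle$. Hence each slice of $\Lambda_{j+1}$ has norm at most $C$, and $|\Lambda_{j+1}|^2\le Cd$.

The product of the generating functions at $z$ and $z'$ has mean
$$\exp\sum_{a,b\ge1}\frac{\langle\Lambda_{a+b},z^{\otimes a}\otimes z'^{\otimes b}\rangle}{a!\,b!}.$$
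In bidegree $(p,p)$, the only term with $p$ factors is $(z\cdot z')^p/p!$. Thus, for $T$ of order $p$,
$$\mu(Q_T^2)=p!\,|T|^2+\langle M,T\otimes T\rangle.$$
Here $M$ is a fixed linear combination of index-permuted tensor products of at most $p-1$ cumulant tensors. Therefore $|M|^2\le Cd^{p-1}\le CD$. As a quadratic form on symmetric tensors, $M$ has at most $CD$ eigenvalues below $-1$.

Let $\mathcal R$ consist of the $Q_T$ with $T$ in the span of the other eigenvectors. There $\mu(Q_T^2)\ge|T|^2$, which gives the gradient bound. The codimension of $\mathcal R$ in $\mathcal P_p$ is at most $D+CD$. ∎

Let $K$ be the sum of squares of an orthonormal basis of $\mathcal P_{p-1}$. Then $\mu(K)=D$, and Cauchy–Schwarz gives $|\nabla P|^2\le K\mu(|\nabla P|^2)$ pointwise for $P\in\mathcal P_p$.

### C. The Gaussian Proxy

Localize the $n$ nodes of a batch independently, as in (T2). For each node put $H_t=\operatorname{Cov}_{\mu_t}(h,w)$. Let $S_t$ be the average of the $n$ matrices $H_tH_t^\top$, and let $\bar S_t=\mathbb ES_t$.

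The vector $X=\sqrt n\,\beta(h)$ is the limit of a continuous martingale with covariation $S_t\,dt$. So, for some Brownian motion $B$, we can write $X$ and define its proxy as
$$X=\int_0^\infty S_t^{1/2}dB_t,\qquad G=\int_0^\infty\bar S_t^{1/2}dB_t.\tag{3}$$
The proxy is standard Gaussian because $\int_0^\infty\bar S_t\,dt=\mathbb EXX^\top=I$.

For a unit vector $u$ and $P=u\cdot h$, Cauchy–Schwarz, Theorem 0 and Lemma 1 give
$$|H_t^\top u|^2\le\|A_t\|\operatorname{Var}_{\mu_t}P\le\kappa\|A_t\|^2\mu_t(|\nabla P|^2)\le C\|A_t\|^2\mu_t(K).\tag{4}$$

**Lemma 2.** $\|\mathbb E(X-G)(X-G)^\top\|\le C(D/n)^{1/8}$.

*Proof.* The matrix equals $\int_0^\infty\mathbb E(S_t^{1/2}-\bar S_t^{1/2})^2dt$. Fix $t$, drop the subscript, and put $\Delta=S-\bar S$. By (4), Jensen's inequality and (T1), we have $\|\bar S\|\le Ct^{-2}$ and
$$u^\top\mathbb E\Delta^2u\le\frac1n\mathbb E\big[\|HH^\top\|\,|H^\top u|^2\big]\le\frac C{nt^4}\|K\|_2\,\big\||\nabla P|^2\big\|_2\le\frac{CD}{nt^4}=:s^2.$$
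For $R=(S+\lambda)^{-1}$ and $\bar R=(\bar S+\lambda)^{-1}$, the resolvent identity gives
$$0\preceq\mathbb ER-\bar R=\bar R\,\mathbb E[\Delta R\Delta]\,\bar R\preceq\min(\lambda^{-1},s^2\lambda^{-3})I.$$
Hence the matrix
$$Z=\bar S^{1/2}-\mathbb ES^{1/2}=\frac1\pi\int_0^\infty\lambda^{1/2}(\mathbb ER-\bar R)\,d\lambda$$
has norm at most $\sqrt s$. It follows that
$$\|\mathbb E(S^{1/2}-\bar S^{1/2})^2\|=\|Z\bar S^{1/2}+\bar S^{1/2}Z\|\le C(D/n)^{1/4}t^{-2}.$$

For small times we use $\mathbb E(S^{1/2}-\bar S^{1/2})^2\preceq4\bar S$ and a known contraction argument (see Klartag and Ordentlich 2025). Put $U=\mu_t(P)$ and $\psi(w)=\mathbb E[U\mid w]$. Differentiating the Gaussian kernel gives $|\nabla\psi|^2\le t\,\mathbb E[U^2\mid w]$. Theorem 0 then yields
$$\mathbb EU^2=\mu(P\psi)\le(\kappa t\,\mathbb EU^2)^{1/2}.$$
Thus $\int_0^tu^\top\bar S_{t'}u\,dt'=\mathbb EU^2\le\kappa t$. Splitting the time integral at $t=(D/n)^{1/8}$ proves the lemma. ∎

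**Lemma 3.** *Let $F$ be centered, square integrable and jointly distributed with $G$. Given the vectors (2), draw $F_1,\dots,F_q$ independently from the laws of $F$ given $G=G_a$. Then*
$$\Big|\operatorname{Var}\Big(q^{-1/2}\sum_aF_a\Big)-\mathbb EF^2+|\mathbb E[FG]|^2\Big|\le\frac{\mathbb EF^2}{q-1}.$$

*Proof.* Let $\psi_j$ be the Hermite components of $\mathbb E[F\mid G]$. Distinct $G_a$ have correlation $-1/(q-1)$. By Mehler's formula, the variance equals
$$\mathbb EF^2+(q-1)\sum_{j\ge1}(1-q)^{-j}\|\psi_j\|_2^2.$$
Now use $\|\psi_1\|_2=|\mathbb E[FG]|$ and $\sum_j\|\psi_j\|_2^2\le\mathbb EF^2$. ∎

### D. Proof of Theorem 1

Put $\rho=(D/m)^{1/17}$. We may assume $\rho$ is small, since otherwise independent sampling suffices. Set
$$q=\lceil1/\rho\rceil,\qquad n_1=\lceil\rho^2m/q\rceil,\qquad n=\lfloor m/q\rfloor-n_1.$$
Then $n\asymp D\rho^{-16}$ and $n_1\asymp\rho^2n$.

For a batch $\beta$ of size $n$, let $b=(n/n_1)(\beta-\mu)(g)$ and $\chi(b,w)=\frac14\sin(4b\cdot g(w))$. Given the batch and its proxy, draw $n_1$ independent nodes with density
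$$1-\chi+\mathbb E_b\chi+\mu(\chi)-\mathbb E_b\mu(\chi)\tag{5}$$
relative to $\mu$. Here $\mathbb E_b$ averages over $b$ and $\mu$ averages over $w$. This function is nonnegative, integrates to one in $w$, and averages to one in $b$. So every node of Algorithm 1 has law $\mu$.

Let $\mu(f)=0$ and $\mu(f^2)=1$, and let $f_{\mathcal E}$ be the projection of $f$ onto $\mathcal E$. Let $F$ be $n^{-1/2}$ times the sum of $f$ over the $n+n_1$ nodes. Define
$$\Psi(b)=\mu\big(f\,(b\cdot g-\chi(b,\cdot))\big).$$
Computing the conditional mean under (5) gives
$$F=\sqrt n\,\beta(f-f_{\mathcal E})+\frac{n_1}{\sqrt n}\big(\Psi(b)-\mathbb E\Psi(b)\big)+F',\tag{6}$$
where the conditional sampling noise $F'$ satisfies $\mathbb EF'^2\le n_1/n\le C\rho^2$.

We have $\nabla\Psi(0)=0$, and (T1) gives $\|\nabla^2\Psi\|\le4\sup_{|u|=1}\|u\cdot g\|_4^2\le C$. Write $b=b^-+v/n_1$, where $v=g(w_1)-\mu(g)$ is independent of $b^-$ and has covariance at most $I$. Then
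$$|\Psi(b)-\Psi(b^-)|\le|\nabla\Psi(b^-)\cdot v|/n_1+C|v|^2/n_1^2.$$
Moreover, $\mathbb E|b^-|^2\le CnD/n_1^2$ and $\mathbb E|v|^4\le CD^2$. The Efron–Stein inequality gives
$$\operatorname{Var}\Psi(b)\le Cn(nD+D^2)/n_1^4.$$
So the middle term of (6) has second moment at most $CnD/n_1^2\le C\rho^{12}$.

Thus $F$ is within $C\rho$ of $\sqrt n\,\beta(f-f_{\mathcal E})$ in $L^2$. Lemma 2 gives $\|u\cdot(X-G)\|_2\le C\rho$ for every unit $u$. Consequently,
$$\mathbb EF^2=1-\|f_{\mathcal E}\|_2^2+O(\rho),\qquad|\mathbb E[FG]-\mu(fh)|\le C\rho.$$
By Lemma 3, $\operatorname{Var}(q^{-1/2}\sum_aF_a)=V_p(f)+O(\rho)$. Finally, $qn/m=1-O(\rho)$, and the fewer than $q$ remaining nodes contribute $O(q/m)=O(\rho)$. ∎

### E. Proof of Theorem 2

It suffices to obtain the factor $1+C\rho$ for $\rho\le1/4$. Put
$$\ell=C_0\log m,\qquad L=\ell^{2p+1},\qquad n=\lceil DL^5\rho^{-8}\rceil,$$
where $C_0$ is a large constant. Once $C_0$ is fixed, we take the constant in the theorem large enough that $10^4\ell n\le\rho m$. Note that $N\le D^2\le m^2$.

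Call a quantity *negligible* if it is at most $m^Ce^{-c\ell}$, with $C,c$ independent of $C_0$. A suitable $C_0$ makes such quantities smaller than any prescribed power of $1/m$. For polynomials of degree at most $2p$, (T1) and Markov's inequality give
$$\|Q\|_\ell\le\tfrac L3\|Q\|_1,\qquad\mathbb P(|Q|>L\|Q\|_1)\le3^{-\ell}.\tag{7}$$

We use the following concentration bound twice. Let $F\succeq0$ be a random matrix of order at most $m^2$, with $\mathbb E\|F\|^2\le m^C$. Suppose that $\|F\|\le CLD$ on an event $\mathcal A$ with negligible complement, and that $\|\mathbb E[F1_{\mathcal A}]\|\le C$. Let $1/m\le s\le1$ and $DL^2s^{-2}\le n'\le m$. Then independent copies of $F$ satisfy
$$\mathbb P\Big(\Big\|\frac1{n'}\sum_{j\le n'}F_j-\mathbb EF\Big\|>s\Big)\text{ is negligible.}\tag{8}$$
Indeed, truncation to $\mathcal A$ changes the mean negligibly, and changes the sum with negligible probability. The matrix Bernstein inequality (Tropp 2012) bounds the remaining probability by $2m^2\exp(-cn's^2/(LD))$.

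**Lemma 4.** *For batch sizes between $n$ and $m$, we have $X-G\lhd\rho^2$ with negligible slack.*

*Proof.* Let $\gamma_t=\min(L,1/t)$, so that $\int_0^\infty\gamma_t^2dt=2L$. For each $t$, apply (8) with
$$F=H_tH_t^\top/\gamma_t^2,\qquad s=\rho^4/(2L),\qquad\mathcal A=\{\|A_t\|\le\gamma_t,\ \mu_t(K)\le LD\}.$$
The complement of $\mathcal A$ is negligible by (T2) and $\|\mu_t(K)\|_\ell\le LD/3$. The other hypotheses follow from (4), (T1) and the crude bound $\|A_t\|/\gamma_t\le1+\mu_t(|w|^2)$.

Split the stochastic integral for $X-G$ in (3) according to whether $\|S_t-\bar S_t\|\le s\gamma_t^2$. Recall that $\|S_t^{1/2}-\bar S_t^{1/2}\|^2\le\|S_t-\bar S_t\|$. The part where the condition fails has negligible $L^2$ norm, by Itô's isometry and Cauchy–Schwarz. The other part $Z$ has covariation $\langle Z\rangle_\infty\preceq\rho^4I$.

We finish with Maurey's argument (see Eldan and Lehec 2014). The process $\exp(iu\cdot Z_t+\frac12u^\top\langle Z\rangle_tu)$ is a bounded martingale. Hence, for an independent standard Gaussian $G'$, both vectors $Z\pm(\rho^4I-\langle Z\rangle_\infty)^{1/2}G'$ have the law of $\rho^2G$. Their average $Z$ is dominated by $\rho^2G$ in convex order. ∎

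Let $\phi$ be an orthonormal basis of the mean-zero polynomials in $\mathcal P_p$.

**Lemma 5.** *For a batch of size $n$ and any vector $y$, the total variation distance between $\beta(\phi)+y$ and $\beta(\phi)$ is at most $m^C|y|$ plus a negligible term.*

*Proof.* For $|z|\le1/9$ and $0\le s\le1/2$, log-concavity and (T4) give $\pi((1-s)w+sz)\ge e^{-Cds}\pi(w)$. Therefore
$$\mathbb E\,\Phi((1-s)w+sz)\le e^{Cds}\mu(\Phi)\qquad\text{for all }\Phi\ge0.\tag{9}$$
This has two consequences.

First, take $\Phi=P^2$ with $P\in\mathcal P_p$. The $L^2$-valued polynomial $s\mapsto P((1-s)w+sz)$ is bounded by $C\|P\|_2$ on $[0,1/(2d)]$. Its derivative at zero is therefore bounded by $Cd\|P\|_2$. Comparing $z=0$ with $z$ on the $i$th axis gives $\|\partial_iP\|_2\le Cd\|P\|_2$. By iteration and Taylor expansion about $w$, all coefficients of $\phi$ are at most $m^C$.

Second, differentiate (9) at $s=0$. The functional
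$$I_z(\Phi)=Cd\,\mu(\Phi)-\mu((z-w)\cdot\nabla\Phi)$$
is nonnegative, so it is a measure. By its formula, its moments of any bounded order are at most $m^C$. Since $I_z-I_0=z\cdot\nabla\pi$ as distributions, the same holds for the measures $|\partial_i\pi|$.

Now view $\beta(\phi)$ as a function of $\mathbf w\in\mathbb R^{nd}$, with Jacobian $J$, and put $\Gamma=JJ^\top$. Apply (8) to the rank-one matrices formed from an orthonormal basis of $\mathcal P_{p-1}$. Except with negligible probability, $\beta(Q^2)\ge\mu(Q^2)/2$ for all $Q\in\mathcal P_{p-1}$. On that event, for every unit $u$,
$$u^\top\Gamma u=n^{-1}\beta(|\nabla(u\cdot\phi)|^2)\ge1/(2\kappa n).$$

Let $\psi=\min\{1,(4\kappa n\lambda_{\min}(\Gamma)-1)_+\}$, so that $\mathbb E(1-\psi)$ is negligible. The field $v=\psi J^\top\Gamma^{-1}u$ is locally Lipschitz, and $|v|+|\nabla v|\le m^C(1+|\mathbf w|)^C$. For a test function $\varphi$ with $|\varphi|\le1$, the usual Malliavin integration by parts gives
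$$\big|\mathbb E[\psi\,\partial_u\varphi(\beta(\phi))]\big|\le\mathbb E|\operatorname{div}v|+\sum_i\int|v_i|\,d|\partial_i\pi^{\otimes n}|\le m^C.$$
Apply this to translates of $\varphi$ with $u=y/|y|$, and integrate along the segment from $0$ to $y$. ∎

**Step 1: the main batches.** Let $q=\lceil1/\rho\rceil+1$, $n_0=\lfloor(1-\rho)m/q\rfloor\ge n$ and $m_0=qn_0\ge(1-2\rho)m$. Let $\nu_1$ be the average of $q$ batches of size $n_0$, drawn independently given the proxies (2). Lemma 3 gives
$$\operatorname{Var}\nu_1(f)\le(1+\rho)\operatorname{Var}_\mu(f)/m_0.\tag{10}$$

Put $\sigma_i=2^{1-i}\rho/\sqrt{m_0}$, $\omega_i=\sigma_i\sqrt n$ and $T_i=1+4\sum_{j<i}\omega_j$. We construct signed measures $\nu_i$, with exceptional errors $b_i=(\nu_i-T_i\mu)(g)$, such that
$$\mathbb E\nu_i=T_i\mu,\qquad\nu_i(h)\lhd\sigma_i\text{ with negligible slack},\qquad\|b_i\|_\ell\le\omega_i/L.\tag{11}$$
For $i=1$ the proxies sum to zero, so Lemma 4 gives $\nu_1(h)\lhd\rho^2/\sqrt{n_0}\le\sigma_1$. Also, (7) gives $\|b_1\|_\ell\le CL\sqrt{D/n_0}\le\omega_1/L$.

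**Step 2: halving the error.** Apply (T3) to $\nu_i(h)$, with $\eta'$ exceeding its slack by $e^{-\ell}$. Draw batches $\beta_{i1},\beta_{i2},\beta_{i3}$ of size $n$ whose proxies are the resulting $G_1,G_2,G_3$. Draw an independent batch $\beta_{i4}$ of size $n'=64^2n$. Set
$$\xi_i=1-b_i\cdot g/\omega_i,\qquad\nu_{i+1}=\nu_i+\omega_i(\beta_{i1}+\beta_{i2}+\beta_{i3}+\xi_i\beta_{i4}).$$
We verify (11) for $i+1$. The mean is correct because $\mathbb Eb_i=0$.

For the exceptional error, $\omega_i\mu(\xi_ig)=\omega_i\mu(g)-b_i$ implies
$$b_{i+1}=\omega_i\sum_{a\le3}(\beta_{ia}-\mu)(g)+\omega_i(\beta_{i4}-\mu)(\xi_ig).$$
Given $b_i$, the last term is a polynomial of degree at most $2p$ in the new nodes. By (T1), its $L^2$ norm is at most $C(\omega_i+|b_i|)\sqrt{D/n}$. So (7) gives $\|b_{i+1}\|_\ell\le CL\omega_i\sqrt{D/n}\le\omega_{i+1}/L$.

For the regular error, write $X_a=\sqrt n\,\beta_{ia}(h)$. Then
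$$\nu_{i+1}(h)=\Big[\nu_i(h)+\sigma_i\sum_aG_a\Big]+\sigma_i\sum_a(X_a-G_a)+\omega_i\beta_{i4}(\xi_ih).\tag{12}$$
The bracket has $L^1$ norm at most $\eta'$. By Lemma 4, the middle term is $\lhd3\rho^2\sigma_i\le\sigma_i/4$.

To treat the last term, let $\bar\xi_i$ be $\xi_i$ clipped to $[0,2]$. For an independent $w\sim\mu$, (7) and (11) give $\|\xi_i(w)-1\|_\ell\le1/3$. Hence
$$\mathbb P(\xi_i(w)\ne\bar\xi_i(w))\le3^{-\ell},\qquad\mathbb E|\xi_i(w)-\bar\xi_i(w)|^2\le3^{-\ell}.\tag{13}$$
Given $b_i$, the vectors $(\xi_ih)(w_j)$ at the nodes of $\beta_{i4}$ are independent. They are centered because $\xi_i\in\mathcal E$.

Let $\varphi$ be convex and 1-Lipschitz, and let $\varepsilon_j$ be independent random signs. Symmetrization, (13) with the contraction principle, and Jensen's inequality give, up to a negligible term,
$$\begin{aligned}\mathbb E\varphi\big(\sqrt{n'}\beta_{i4}(\xi_ih)\big)&\le\mathbb E\varphi\Big(\tfrac2{\sqrt{n'}}\textstyle\sum_j\varepsilon_j(\xi_ih)(w_j)\Big)\\&\le\mathbb E\varphi\Big(\tfrac4{\sqrt{n'}}\textstyle\sum_j\varepsilon_jh(w_j)\Big)\le\mathbb E\varphi(4X-4X').\end{aligned}$$
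Here $X,X'$ are the regular errors of independent batches of size $n'$. Lemma 4 gives $\pm X\lhd2$. So the last term of (12) is $\lhd16\omega_i/\sqrt{n'}=\sigma_i/4$.

This proves (11), since each round increases the slack by a uniformly negligible amount.

**Step 3: removing the residual.** Let $\tilde\nu$ be the measure after $\lceil\ell\rceil$ rounds. By (11), $\mathbb E|\tilde\nu(\phi)|$ is negligible. Let $\tau=m^{-C_1}$ for a large constant $C_1$. Draw an independent batch $\beta_0$ of size $n$, and put
$$U=\beta_{11}(\phi)-\tau\Big(\beta_0(\phi)+\frac{\tilde\nu(\phi)}{\tau\omega_1}\Big).$$

Apply Lemma 5 to $\beta_0$, conditionally on everything else. Since $\omega_1\ge1/m$, the law of $U$ is negligibly close in total variation to that of $\beta_{11}(\phi)-\tau\beta_0(\phi)$. Now apply it to $\beta_{11}$, conditionally on $\beta_0$. This shows that the latter law is within $m^C\tau$ of the law of $\beta_{11}(\phi)$, up to a negligible term.

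Maximal coupling followed by conditional sampling gives a batch $\beta'$ such that $\beta'(\phi)=U$, except with probability $m^C\tau$ plus a negligible term. Define
$$\nu'=\tilde\nu+\omega_1(\beta'-\beta_{11})+\tau\omega_1\beta_0.$$
This measure has at most $m_0+(4099\lceil\ell\rceil+1)n\le m$ nodes, each with law $\mu$. Its mean is $T\mu$ for a constant $T\in[1,4]$, and $\mathbb E|\nu'(1)-T|$ is negligible by (11).

Let $\Omega$ be the event that $\beta'(\phi)=U$ and that $\xi_i=\bar\xi_i$ at the nodes of every $\beta_{i4}$. On $\Omega$, the measure $\nu'$ is positive, $\nu'(1)\ge1$, and $\nu'(\phi)=0$. So $\nu^*=\nu'/\nu'(1)$ is matched.

Let $f\perp\mathcal P_p$ with $\mu(f^2)=1$. Any batch of size $n$ and weight $\omega_i$ contributes $L^2$ norm $\sigma_i$ to $\nu'(f)$, however it is coupled. Since $\mu(\xi_if)=0$, (13) bounds $\|\omega_i\beta_{i4}(\bar\xi_if)\|_2$ by $\sigma_i$ plus a negligible term. With (10) and the triangle inequality, we obtain
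$$\mathbb E[1_\Omega\,\nu^*(f)^2]\le(1+C\rho)/m.\tag{14}$$

**Step 4: removing the bias.** Put $\delta=m^{-10}$, and let $a$ be the density of $\mathbb E[1_\Omega\nu^*]$ relative to $\mu$. The total variation norm of $\nu'$ is bounded in $L^2$ by a constant. Therefore
$$\mu(|a-1|)\le C\,\mathbb P(\Omega^c)^{1/2}+\mathbb E|\nu'(1)-T|\le\delta^4,$$
provided we choose first $C_1$ and then $C_0$ large enough.

The set $\{a>1+\delta\}$ has measure at most $\delta^3$. Let $\Omega'\subset\Omega$ be the event that, in addition, no node lies in this set. The density $a'$ of $\mathbb E[1_{\Omega'}\nu^*]$ then satisfies
$$0\le a'\le1+\delta,\qquad\mu(|a'-1|)\le\delta^4+m\delta^3\le\delta^2.$$
So $a_0=1-a'/(1+\delta)$ takes values in $[0,1]$, and $\theta=\mu(a_0)$ lies in $[\delta/2,2\delta]$. The probability measure $\mu_0=a_0\mu/\theta$ agrees with $\mu$ on $\mathcal P_p$, because $\nu^*$ does.

We now define the final rule $\nu$.

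- With probability $1-\theta=\mathbb P(\Omega')/(1+\delta)$, draw $\nu^*$ conditionally on $\Omega'$.
- With probability $\theta\le m^{-9}$, average $m^2$ independent draws from the decomposition (T5) of $\mu_0$. This uses at most $m^2N\le m^4$ nodes.

The rule is matched, and its mean is $a'\mu/(1+\delta)+a_0\mu=\mu$.

For $f$ as in (14), the second case contributes at most
$$\theta\mu_0(f)^2+\frac{\theta\mu_0(f^2)}{m^2}\le\frac{\mu(|a'-1|^2)}\theta+\frac1{m^2}\le2\delta+\frac1{m^2}$$
to $\mathbb E\nu(f)^2$. Together with (14), this gives $\mathbb E\nu(f)^2\le(1+C\rho)/m$. For general $f$, subtract its projection onto $\mathcal P_p$, which $\nu$ integrates exactly. ∎

### F. Proof of Theorem 3

(a) The matrix $\hat\Sigma=\nu(ww^\top)$ has mean $I$ and rank at most $m$. Hence
$$\mathbb E|\hat\Sigma-I|^2\ge\mathbb E(\operatorname{tr}\hat\Sigma)^2/m-d\ge d^2/m-d.$$
Summing the hypothesis over the entries bounds the left side by $\rho\,\mu(|w|^4)/m$. By Theorem 0, $\mu(|w|^4)\le d^2+4\kappa d$. Rearranging proves the claim.

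(b) This is the classical parameter count. For $P\in\mathcal P_p$ near zero, the function $e^{-|w|^2+P(w)}$ on the unit ball is log-concave. The derivative of its moment vector with respect to $P$ is an invertible Gram matrix. So these moment vectors fill an open subset of $\mathbb R^N$.

The moment vectors of measures with $m$ atoms form a smooth image of $\mathbb R^{m(d+1)}$. This image is null when $m(d+1)<N$. Choose a density whose moments avoid these images, normalize it, and note that $N/(d+1)\ge D/p$.

(c) Let $\mu$ be uniform on the $M=\binom dp$ indicator vectors of $p$-element subsets of $\{1,\dots,d\}$. On this support, the indicator $f$ of each atom is a monomial of degree $p$, so $V_p(f)=0$. An unbiased rule stays in the support, and if it is matched it must contain every atom.

For equal weights, $m\nu(f)$ is an integer with mean $m/M$. Hence $m\operatorname{Var}\nu(f)\ge(1-m/M)\operatorname{Var}_\mu f$ when $m\le M$. An error factor of $1/2$ therefore requires $m\ge M/2$. ∎
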